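# On How Early Adversarial Training Must Stop

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Telgarsky (2023) showed that early-stopped adversarial training of shallow ReLU networks reaches the optimal adversarial test error on every distribution, and asked whether the stopping is needed. We show that it is, and we find the exact deadline for wide networks. Let $\Lambda$ be the smaller of the total step size and the squared stopping radius, both in function space. For attacks in the ball of any norm on $\mathbb R^d$ with $d\ge8$, training on $n$ examples is consistent for all distributions **if and only if** $\Lambda\to\infty$ and $\Lambda=o(n^{1+1/(d-1)})$. At the deadline, training overfits on linearly separable data. Beyond a constant multiple of it, no choice of threshold repairs the zero-one error. Without an adversary the deadline is $n^{1+1/d}$, so the adversary postpones worst-case overfitting.

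## 1 Introduction

Adversarial training (Madry et al., 2018) fits a network to worst-case perturbations of its training examples. When it runs for too long, the adversarial training error keeps falling while the adversarial test error rises. Rice et al. (2020) documented this *robust overfitting* and found early stopping to be among the best remedies.

Li and Telgarsky (2023) proved that early stopping suffices. Given an optimal attack, gradient descent on a shallow ReLU network approaches the best adversarial risk of any measurable predictor, on every distribution. Their algorithm stops at a distance $R$ from initialization, measured in function space. For a fixed attack, the error terms of their Theorem 4.1 vanish only if $R^2=o(n^{1/5})$. Their first open problem asks whether early stopping is necessary.

In this work we determine how far their consistency guarantee extends for wide networks. There is a sharp deadline, and its exponent is the same for every norm and every positive attack radius. One might expect it to come sooner than in standard training. It comes later.

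### 1.1 Our Contributions

We study the algorithm of Li and Telgarsky with finite width and Gaussian initialization. The dimension $d$ is fixed and $n\to\infty$.

1. **Adversarial level sets (Section 3).** Existing bounds charge extra complexity for the adversary. We show that a norm-ball adversary instead removes one dimension from the problem (cf. Lemma 3.2). Predictors of kernel norm $R$ therefore generalize once $n\gg R^{2(d-1)/d}$, compared with $n\gg R^{2d/(d+1)}$ for general perturbation sets (cf. Theorem 3.3).

2. **Adversarial training (Section 4).**

   (a) **Consistency before the deadline.** Training is consistent on every distribution when $\Lambda\to\infty$ and $\Lambda=o(n^{1+1/(d-1)})$ (cf. Theorem 4.1).

   (b) **Overfitting from the deadline on.** On one fixed, linearly separable distribution, every schedule that misses the deadline is inconsistent. A constant factor later, on a similar distribution, the zero-one error is suboptimal at all thresholds (cf. Theorem 4.2). These lower bounds concern the network that gradient descent actually outputs.

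   (c) **Exact characterization.** The two bounds match, with no logarithmic gap (cf. Corollary 4.3).

## 2 Related Work

**Early stopping.** The closest work is Li and Telgarsky (2023), which builds on the analysis of standard training by Ji et al. (2021). We use their algorithm, their approximation and thresholding results, and their descent inequality. Our use of that inequality to control the norm of the iterates follows Ji et al. (2020).

**Robust overfitting.** Donhauser et al. (2021) show that interpolation can hurt robustness in high-dimensional linear models. Fu and Wang (2024) analyze long adversarial training of wide networks with the squared loss and a modified attack. The stability bounds of Xiao et al. (2022) support early stopping, but need a total step size $o(n)$. In regression, Hou (2026) proves adversarial risk bounds for early-stopped wide networks, and arXiv:2612.32116 gives upper and lower bounds for adversarial empirical risk minimizers. We know of no earlier necessary and sufficient stopping condition for adversarial consistency.

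**Inconsistency of kernel interpolation.** Rakhlin and Zhai (2019), Buchholz (2022) and Haas et al. (2023) show that fitting noise with small Sobolev norm is inconsistent in fixed dimension. We borrow this principle, and the device of placing a bump at each sample. Our result without an adversary is a logistic-loss counterpart of theirs and is included for comparison.

**Adversarial generalization bounds.** Yin et al. (2019) and Awasthi et al. (2020) bound adversarial Rademacher complexities by standard terms plus a perturbation cost. In the other direction, unions of balls are known to be statistically regular under distributions with densities (Cuevas et al., 2012; Jog, 2021), and Proposition 4.4 applies that idea. Lemma 3.2 differs in that it helps under every distribution.

## 3 Properties of Adversarial Level Sets

### 3.1 Setting

Let $B_1$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $\mu$ be a distribution on $B_1\times\{\pm1\}$. An *attack* is an upper hemicontinuous map $\mathcal P$ from $B_1$ to nonempty closed subsets of $B_1$. It is *thick* if, for some $\varrho>0$, every $\mathcal P(x)$ is convex and contains a Euclidean ball of radius $\varrho$.

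A *norm attack* is $\mathcal P(x)=(x+K)\cap B_1$, where $K$ is a closed ball of some norm and $\tau:=\max_{v\in K}\|v\|\in(0,1)$. Norm attacks are thick: if $K$ contains the Euclidean ball of radius $r$, then $\mathcal P(x)$ contains the ball of radius $r/2$ around $(1-r/2)x$. The *trivial attack* is $\mathcal P(x)=\{x\}$. Define
$$
k=\begin{cases}d-1&\text{if }\mathcal P\text{ is thick},\\ d&\text{otherwise},\end{cases}
\qquad p=\frac{2k}{k+1}.
$$
We assume $k\ge2$, so that $1<p<2$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$ and $\mathcal P$.

With $\ell(z)=\ln(1+e^{-z})$ and $\operatorname{sgn}(0)=1$, the adversarial logistic and zero-one risks are
$$
\mathcal R_A(f)=\mathbb E\sup_{z\in\mathcal P(x)}\ell(yf(z)),\qquad
\mathcal R_{AZ}(f)=\Pr[\exists z\in\mathcal P(x):\operatorname{sgn}f(z)\ne y].
$$
Their infima over measurable $f$ are $\mathcal R_A^*$ and $\mathcal R_{AZ}^*$. Hats denote empirical risks on $n$ i.i.d. examples, and $f^+(x)=\sup_{z\in\mathcal P(x)}f(z)$. We use two results of Li and Telgarsky (2023, Lemma 3.4 and Theorem 3.3).

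- **(F1)** The infimum of $\mathcal R_A$ over continuous functions is $\mathcal R_A^*$.
- **(F2)** Every predictor $f$ satisfies $\inf_\theta\mathcal R_{AZ}(f-\theta)-\mathcal R_{AZ}^*\le\sqrt{\tfrac32(\mathcal R_A(f)-\mathcal R_A^*)}$.

Let $\tilde x=(x;1)/\sqrt2$. The tangent kernel of the networks in Section 4 is
$$
\kappa(x,x')=\langle\tilde x,\tilde x'\rangle\,\frac{\pi-\angle(\tilde x,\tilde x')}{2\pi}.
$$
Write $\mathcal H$ for its reproducing kernel Hilbert space on $B_1$, and note that $\|g\|_\infty\le\|g\|_{\mathcal H}$. Appendix A.1 recalls the reason for the following standard fact.

- **(F3)** $\mathcal H$ is the Sobolev space $H^{(d+1)/2}(B_1)$, with an equivalent norm.

### 3.2 Results

We first count the functions in $\mathcal H$ on a set that looks $k$-dimensional down to some scale $\delta$.

**Lemma 3.1.** *Let $\delta\in(0,1]$. Suppose that for every $r\in[\delta,1]$, the set $E\subseteq B_1$ can be covered by $C_0r^{-k}$ balls of radius $r$. Then there are at most $\exp(C\delta^{-k})$ continuous functions such that every $g$ with $\|g\|_{\mathcal H}\le1$ is within $C\delta^{(k+1)/2}$ of one of them, uniformly on $E$. Here $C$ depends only on $d$ and $C_0$.*

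The data and their perturbations may fill a $d$-dimensional region. Even so, a thick attack lets us apply this lemma with $k=d-1$.

**Lemma 3.2.** *For all $R,\epsilon>0$ and $\theta\in\mathbb R$ there is a family $\mathcal A$ of Borel subsets of $B_1$ with $\ln|\mathcal A|\le C(1+(R/\epsilon)^p)$ and the following property. Whenever $\|g\|_{\mathcal H}\le R$, some $A\in\mathcal A$ satisfies*
$$
\{g^+\ge\theta+\epsilon\}\subseteq A\subseteq\{g^+>\theta\}.
$$

To see why, take the union of all perturbation sets on which $g\le\theta$. It is a union of boundedly many star-shaped bodies with Lipschitz boundaries. A perturbation set deep inside one of these bodies has $g\le\theta$ throughout, while one that protrudes from its own body does not. The remaining cases are decided by the values of $g$ in a thin band around the boundary. So it is enough to encode a hypersurface and the values of $g$ near it.

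Integrating over levels gives a generalization bound that holds for every distribution and handles the unbounded loss.

**Theorem 3.3.** *Let $R\ge1$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, every $g$ with $\|g\|_{\mathcal H}\le R$ satisfies*
$$
\mathcal R_A(g)\le(1+\epsilon)^3\,\widehat{\mathcal R}_A(g)+2\epsilon+C_\epsilon\,\frac{R^p+R\ln(eR/\delta)}{n},
$$
*where $C_\epsilon$ depends only on $\epsilon$, $d$ and $\mathcal P$.*

## 4 Adversarial Training

### 4.1 Setting

The network is
$$
f(W;x)=\frac{\rho}{\sqrt m}\sum_{l=1}^m a_l\max(0,w_l^\top\tilde x).
$$
The signs $a_l$ are uniformly random and fixed, and $W_0$ has independent standard Gaussian entries. At step $j$, an oracle returns for each example a point $z_i\in\mathcal P(x_i)$ maximizing $\ell(y_if(W_j;z_i))$. We then take a gradient step of size $\eta$ on the average loss at these points.

Given $t\ge1$ and $R\in(0,\infty]$, call $W_j$ *admissible* if $j\le t$ and $\rho\|W_{j'}-W_0\|_F\le R$ for all $j'\le j$. The output $\hat f$ is the admissible network with the least adversarial training risk. This is the rule of Li and Telgarsky, with $R=2\rho R_Z$ in their notation. Define the step size in function space and the *training budget* by
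$$
h=\eta\rho^2,\qquad \Lambda=\min\{R^2,\ ht\}.
$$
The budget covers both stopping by distance and stopping by time.

A *schedule* specifies $(\rho,\eta,t,R,m)$ for each $n$. It is *regular* if
$$
h\to0,\qquad \rho^2\ln n\to0,\qquad m\ge\big(n(1+\Lambda)/\rho\big)^{C_d},
$$
where $C_d$ is the constant from Lemma A.1. There is no upper limit on the width. A schedule is *universally consistent* for $\mathcal P$ if $\mathcal R_A(\hat f)\to\mathcal R_A^*$ almost surely for every $\mu$.

### 4.2 Results

**Theorem 4.1.** *For any attack, a regular schedule with $\Lambda\to\infty$ and $\Lambda=o(n^{1+1/k})$ is universally consistent. For every $\mu$, it also gives $\inf_\theta\mathcal R_{AZ}(\hat f-\theta)\to\mathcal R_{AZ}^*$ almost surely.*

Our main result shows that this range of budgets cannot be enlarged at all.

**Theorem 4.2.** *Let $\mathcal P$ be one of the following:*

- *any norm attack, with $d\ge8$;*
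- *a polyhedral norm attack, such as $\ell_\infty$, with $d\ge4$;*
- *the trivial attack, with $d\ge2$.*

*There are distributions $\mu_1,\mu_2$ and a constant $C_1$ such that every regular schedule satisfies the following.*

*(a) If $\limsup\Lambda/n^{1+1/k}>0$, then there is $\alpha>0$ such that, under $\mu_1$, for infinitely many $n$ and with probability at least $1/2$,*
$$
\widehat{\mathcal R}_A(\hat f)\le\mathcal R_A^*-\alpha
\qquad\text{and}\qquad
\mathcal R_A(\hat f)\ge\mathcal R_A^*+\alpha .
$$

*(b) If $\limsup\Lambda/n^{1+1/k}>C_1$, then there is $\alpha>0$ such that, under $\mu_2$, for infinitely many $n$ and with probability at least $1/2$,*
$$
\inf_\theta\mathcal R_{AZ}(\hat f-\theta)\ge\mathcal R_{AZ}^*+\alpha .
$$

*For norm attacks, both distributions are linearly separable with margin $\tau$.*

**Corollary 4.3.** *Let $d\ge8$. A regular schedule is universally consistent for a given norm attack if and only if*
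$$
\Lambda\to\infty\qquad\text{and}\qquad\Lambda=o\big(n^{1+1/(d-1)}\big).
$$
*It is universally consistent for the trivial attack if and only if $\Lambda\to\infty$ and $\Lambda=o(n^{1+1/d})$. In that case it is universally consistent for every attack.*

Thus no attack has an earlier deadline than the trivial one. Between $n^{1+1/d}$ and $n^{1+1/(d-1)}$, standard training overfits noisy labels on a uniformly distributed input. In the same range, adversarial training against a norm attack reaches its optimal risk on every distribution.

For norm attacks, the distributions in Theorem 4.2 lie on two hyperplanes. Some singularity of this kind is unavoidable in part (b).

**Proposition 4.4.** *Let $\mathcal P$ be a norm attack and suppose $x$ has a Lebesgue density. Every regular schedule with $\Lambda\to\infty$, however fast, gives $\inf_\theta\mathcal R_{AZ}(\hat f-\theta)\to\mathcal R_{AZ}^*$ almost surely.*

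### 4.3 Proof Sketch of Theorem 4.2

The proof has three parts. Gradient descent fits the data about as cheaply as any function in $\mathcal H$. Our distributions can be fitted robustly at squared norm $O(n^{1+1/k})$. Finally, a fit this cheap must be wrong on a set of constant measure.

#### 4.3.1 Optimization

**Lemma 4.5.** *For a regular schedule there are numbers $\omega=\omega_n\to0$ such that the following holds for large $n$, with probability at least $1-n^{-2}$ over the initialization. For every training set there is $\hat g\in\mathcal H$ such that:*

*(a) $\|\hat f-\hat g\|_\infty\le\omega$ and $\|\hat g\|_{\mathcal H}\le2\sqrt\Lambda$.*

*(b) If $\|g\|_{\mathcal H}\le\sqrt\Lambda/2$, then $(2-h)\widehat{\mathcal R}_A(\hat f)\le2e^\omega\widehat{\mathcal R}_A(g)+\|g\|_{\mathcal H}^2/\Lambda$.*

*(c) If $g\in\mathcal H$ and $\widehat{\mathcal R}_A(g)\le\widehat{\mathcal R}_A(\hat f)/8$, then $\|\hat g\|_{\mathcal H}\le2\|g\|_{\mathcal H}$.*

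Parts (a) and (b), together with Theorem 3.3, give Theorem 4.1. Part (c) lets the lower bound cover arbitrarily long training.

#### 4.3.2 The distributions

For a norm attack, choose a unit vector $e$ with $\tau e\in K$. Let $Q$ be a $(d-1)$-dimensional cube in $e^\perp$, centered at the origin and small enough that $Q\pm\tau e\subseteq B_1$. Draw $u$ from the uniform distribution $\nu$ on $Q$, draw a label $y$, and set
$$
x=u+y\tau e .
$$
For the trivial attack, let $Q\subseteq B_1$ be a $d$-dimensional cube and set $x=u$. In both cases $\dim Q=k$ and $u\in\mathcal P(x)$.

Under $\mu_1$, the label is a fair coin independent of $u$. Under $\mu_2$, we split $Q$ into halves $Q_+$ and $Q_-$, and let $\Pr[y=1\mid u]$ be $2/3$ on $Q_+$ and $1/3$ on $Q_-$.

For a norm attack, the perturbation sets of the two classes touch the hyperplane $e^\perp$ from opposite sides. In the population, every point is in conflict with a point of the other class. In a finite sample, almost surely no two points are.

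**Lemma 4.6.** *In the cases of Theorem 4.2, under either distribution and with probability at least $3/4$, there is $g_\star\in\mathcal H$ with $\|g_\star\|_{\mathcal H}^2\le Cn^{1+1/k}$ and $y_ig_\star\ge1$ on $\mathcal P(x_i)$ for every $i$.*

#### 4.3.3 Generalization

At this norm there are only $e^{O(n)}$ distinguishable functions on $Q$. That is enough to fit noise, but too few to confine the fit to a negligible set.

**Lemma 4.7.** *For all $D,b>0$ there is $a>0$ with the following property. Fix a Borel set $Q'\subseteq Q$. With probability at least $1-e^{-n}$, every $g$ with $\|g\|_{\mathcal H}^2\le Dn^{1+1/k}$ satisfies*
$$
\#\{i:u_i\in Q',\ g(u_i)\ge b\}\ge bn
\quad\Longrightarrow\quad
\nu\{u\in Q':g(u)\ge b/2\}\ge a .
$$

## 5 Discussion and Open Problems

**Low dimensions.** For general norms, Theorem 4.2 leaves $d\le7$ open. The restriction comes from the slope needed to separate the closest pair of oppositely labeled balls. Does the curvature of the norm change the deadline in low dimensions?

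**High dimensions.** Our constants, including the excess error $\alpha$, depend on $d$, and we have not optimized them. The results do not say which kind of training overfits first when $d$ grows with $n$.

**Narrow networks.** Regular schedules keep the network near its linearization, so they do not include the choice $m=\sqrt n$ of Li and Telgarsky. A small width limits overfitting by itself. What is the exact region of consistency in width and budget together?

**Typical radii.** Our distributions are tuned to the attack radius, and Proposition 4.4 rules out zero-one failure when there is a density. Can a single singular distribution cause zero-one failure for a whole interval of radii?

## A Appendix

### A.1 Level Set Proofs

We first recall why (F3) holds. With $s=\cos\angle(\tilde x,\tilde x')$,
$$
\kappa(x,x')=\|\tilde x\|\|\tilde x'\|\Big(\frac s4+\frac{s\arcsin s}{2\pi}\Big).
$$
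The function $s\arcsin s$ is even, and its Taylor coefficients of degrees $2,4,\dots$ are positive. As a kernel on $S^d$, it therefore has positive eigenvalues in even degrees and zero eigenvalues in odd degrees. It has square-root singularities at $\pm1$, so its eigenvalue in even degree $l$ has order $(1+l)^{-(d+1)}$ (Bietti and Bach, 2021, Theorem 1). Its Hilbert space is thus the even part of $H^{(d+1)/2}(S^d)$, and the term $s/4$ adds only linear functions.

The map $x\mapsto\tilde x/\|\tilde x\|$ is a diffeomorphism from $B_1$ onto a cap strictly inside a hemisphere. Sobolev functions on this cap have even extensions of comparable norm. Since $\|\tilde x\|$ is smooth and positive, (F3) follows.

**Proof of Lemma 3.1.** Extend $g$ to $H^{(d+1)/2}(\mathbb R^d)$ and expand it in sufficiently smooth, compactly supported wavelets. The wavelet characterization of Sobolev spaces (Meyer, 1992) gives
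$$
g=\sum_{j\ge0}2^{-j/2}\sum_\lambda c_{j\lambda}\psi_{j\lambda},\qquad\sum_{j,\lambda}c_{j\lambda}^2\le C .
$$
Here $\|\psi_{j\lambda}\|_\infty\le C$, and a ball of radius $2^{-j}$ meets at most $C$ supports of level $j$.

Choose $J$ with $2^{-J-1}<\delta\le2^{-J}$, and discard the wavelets whose supports miss $E$. The number left at level $j$ is at most $N_j$, where for $i\ge0$,
$$
N_{J-i}=C2^{Jk-ik},\qquad N_{J+i}=C2^{Jk+id}.
$$
Round each coefficient of level $j$ toward zero, to a multiple of
$$
\Delta_j=2^{j/2}\,2^{-J(k+1)/2}\,2^{-|j-J|/4}.
$$
The resulting error on $E$ is at most $C\sum_j2^{-j/2}\Delta_j\le C\delta^{(k+1)/2}$.

After division by $\Delta_j$, the rounded coefficients form an integer vector. Its $\ell_1$ norm is at most its squared $\ell_2$ norm, which is at most $S_j=C/\Delta_j^2$. Explicitly,
$$
S_{J-i}=C2^{Jk+3i/2},\qquad S_{J+i}=C2^{Jk-i/2}.
$$
In particular, only finitely many levels are nonzero.

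For integers $N$ and $S$, at most $\binom{2N+S}{S}$ vectors in $\mathbb Z^N$ have $\ell_1$ norm at most $S$. The logarithm of this number is at most
$$
\min\Big\{2N\ln\Big(e+\frac{eS}{2N}\Big),\ S\ln\Big(e+\frac{2eN}{S}\Big)\Big\},
$$
which is increasing in both $N$ and $S$. So level $J-i$ contributes at most $C2^{Jk-ik}(1+i)$ to the log-count, and level $J+i$ at most $C2^{Jk-i/2}(1+i)$. The total is at most $C2^{Jk}\le C\delta^{-k}$. ∎

**Proof of Lemma 3.2.** Let $\delta=\min\{1/4,\ c(\epsilon/R)^{2/(k+1)}\}$. We take $c$ small enough that Lemma 3.1, scaled by $R$, has error at most $\epsilon/3$ on the sets $E$ used below. Then $\delta^{-k}\le C(1+(R/\epsilon)^p)$.

For closed $Z\subseteq B_1$, write $\mathcal P^{-1}(Z)=\{x:\mathcal P(x)\cap Z\ne\emptyset\}$. This set is closed by upper hemicontinuity.

If $k=d$, apply Lemma 3.1 with $E=B_1$. Let $g^\circ$ be the approximant of $g$, and take $A=\mathcal P^{-1}(\{g^\circ\ge\theta+\epsilon/2\})$.

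Now let $\mathcal P$ be thick. For each point $o$ of a finite $\varrho/2$-net of $B_1$, consider the $x$ for which $\mathcal P(x)$ contains the ball of radius $\varrho/2$ around $o$. These sets are closed and cover $B_1$. Make them disjoint to obtain at most $C$ Borel cells. It suffices to construct $A$ within one cell $X$, with center $o$.

*Encoding a hypersurface.* Let $\Gamma$ be the class of positively homogeneous, $(2/\varrho)$-Lipschitz functions $\gamma$ on $\mathbb R^d$ with $\gamma(v)\ge\|v\|/2$. For $x\in X$, the gauge $\gamma_x$ of $\mathcal P(x)-o$ belongs to $\Gamma$, and
$$
\mathcal P(x)=\{z:\gamma_x(z-o)\le1\}.
$$
Members of $\Gamma$ are determined by bounded Lipschitz functions on $S^{d-1}$. Hence $\Gamma$ contains a $\delta$-net, for the uniform norm on $\{\|v\|\le2\}$, of log-size at most $C\delta^{-(d-1)}$ (Kolmogorov and Tikhomirov, 1959).

If $g^+>\theta$ on all of $X$, take $A=X$. Otherwise define
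$$
\gamma=\inf\{\gamma_x:x\in X,\ g^+(x)\le\theta\}.
$$
Then $\gamma\in\Gamma$. Let $\gamma^\circ$ be its approximant in the net.

*Encoding $g$ near the hypersurface.* Set
$$
E=\{z\in B_1:|\gamma^\circ(z-o)-1|\le2\delta\}.
$$
Each point of $E$ is within $4\delta$ of the image of $S^{d-1}$ under the $C$-Lipschitz map $v\mapsto o+v/\gamma^\circ(v)$. So Lemma 3.1 applies to $E$ with $k=d-1$, and with $C_0$ depending only on $d$ and $\varrho$. It provides $g^\circ$ with $|g-g^\circ|\le\epsilon/3$ on $E$. Define
$$
Z=\{z\in B_1:\gamma^\circ(z-o)\ge1+2\delta\}\cup\{z\in E:g^\circ(z)\ge\theta+\epsilon/2\},
$$
and let $A=X\cap\mathcal P^{-1}(Z)$. This set depends only on $(\gamma^\circ,g^\circ)$, which takes at most $\exp(C\delta^{-(d-1)})$ values.

*The two inclusions.* Suppose $x\in X$ and $g^+(x)\le\theta$. Every $z\in\mathcal P(x)$ has $\gamma(z-o)\le1$, and so $\gamma^\circ(z-o)\le1+\delta$. If also $z\in E$, then $g^\circ(z)\le\theta+\epsilon/3$. Thus $x\notin A$.

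Suppose instead that $x\in X$ and $g^+(x)\ge\theta+\epsilon$. Pick $z\in\mathcal P(x)$ with $g(z)\ge\theta+\epsilon$. This point lies in no perturbation set on which $g\le\theta$. Hence $\gamma(z-o)\ge1$ and $\gamma^\circ(z-o)\ge1-\delta$. Either $\gamma^\circ(z-o)\ge1+2\delta$, or $z\in E$ and $g^\circ(z)\ge\theta+2\epsilon/3$. In both cases $z\in Z$, so $x\in A$. ∎

### A.2 Generalization Proofs

**Proof of Theorem 3.3.** The adversarial loss of $g$ is
$$
L_g(x,y)=\ln\big(1+\exp((-yg)^+(x))\big)\le R+1 .
$$
Let $b_j=\epsilon(1+\epsilon)^j$ for $j\ge-1$, and let $J$ be the least index with $b_J\ge R+1$. Then $b_J\le4R$ and $J\le C_\epsilon\ln(eR)$.

The map $z\mapsto\ln(1+e^z)$ is increasing and $1$-Lipschitz. So the preimages of $b_j$ and $b_{j+1}$ under it are at least $\epsilon b_j$ apart. Apply Lemma 3.2 once for each label. For $0\le j<J$, this gives a family $\mathcal A_j$ of log-size at most $C(1+(R/(\epsilon b_j))^p)$ such that each $g$ has some $A\in\mathcal A_j$ with
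$$
\{L_g\ge b_{j+1}\}\subseteq A\subseteq\{L_g>b_j\}.
$$

Let $M_j=\ln(J|\mathcal A_j|/\delta)$, and let $\hat\mu$ be the empirical measure. By the Chernoff bound, with probability at least $1-\delta$, all $j$ and all $A\in\mathcal A_j$ satisfy $\mu(A)\le\hat\mu(A)+\sqrt{2\mu(A)M_j/n}$. The AM–GM inequality turns this into
$$
\mu(A)\le(1+\epsilon)\hat\mu(A)+\frac{2M_j}{\epsilon n}.
$$
Since $b_{j+2}-b_{j+1}=(1+\epsilon)^2(b_j-b_{j-1})\le2\epsilon b_j$,
$$
\begin{aligned}
\mathcal R_A(g)&\le b_1+\sum_{j=0}^{J-1}(b_{j+2}-b_{j+1})\,\mu(L_g\ge b_{j+1})\\
&\le2\epsilon+(1+\epsilon)^3\sum_{j=0}^{J-1}(b_j-b_{j-1})\,\hat\mu(L_g>b_j)+\frac4n\sum_{j=0}^{J-1}b_jM_j .
\end{aligned}
$$
The first sum in the last line is at most $\widehat{\mathcal R}_A(g)$. For the second, use $\sum_{j<J}b_j\le4R/\epsilon$ and $\sum_{j\ge0}b_j^{1-p}\le C_\epsilon$, the latter because $p>1$. ∎

**Proof of Lemma 4.7.** Apply Lemma 3.1 with $E=Q$ and with $\delta$ a small multiple of $n^{-1/k}$. This gives a fixed family of at most $e^{C'n}$ functions that approximates every $g$ in question within $b/4$ on $Q$. Here $C'$ also depends on $D$ and $b$.

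For each member $g^\circ$, let $A=\{u\in Q':g^\circ(u)\ge3b/4\}$. If $\nu(A)<a<1$, then $A$ contains at least $bn$ of the $u_i$ with probability at most $2^na^{bn}$. Choose $a$ with $2e^{C'}a^b\le e^{-1}$. With probability at least $1-e^{-n}$, each of these sets that contains at least $bn$ samples has $\nu(A)\ge a$. The claim follows because, within $Q'$,
$$
\{g\ge b\}\subseteq A\subseteq\{g\ge b/2\}.\qquad∎
$$

### A.3 Optimization Proofs

Write $V=\rho(W-W_0)$ and $B=2\sqrt\Lambda+1$. Matrix norms in this section are Frobenius norms unless marked otherwise. Define
$$
\Phi_W(x)=\rho^{-1}\nabla_Wf(W;x)=m^{-1/2}\big(a_l\mathbf 1[w_l^\top\tilde x\ge0]\,\tilde x\big)_{l\le m},
$$
so that $\|\Phi_W(x)\|\le1$. Any other subgradient at a kink works equally well below. The next lemma is a standard linearization, which we prove in the form we need.

**Lemma A.1.** *For a suitable $C_d$ and any regular schedule, there are $\omega=\omega_n\to0$ such that, for large $n$ and with probability at least $1-n^{-2}$:*

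*(i) If $\|V\|\le B$, then some $g$ with $\|g\|_{\mathcal H}\le\|V\|$ has $\|f(W;\cdot)-g\|_\infty\le\omega$.*

*(ii) If $\|g\|_{\mathcal H}\le B$, then some $U$ with $\|U\|\le\|g\|_{\mathcal H}$ has*
$$
|f(W;x)+\langle\Phi_W(x),U-V\rangle-g(x)|\le\omega
$$
*for all $x\in B_1$ and all $\|V\|\le B$.*

**Proof.** Slabs and intersections of two halfspaces have finite VC dimension. So with probability at least $1-n^{-2}/3$, the fraction of initial rows in any such set is within $\xi=C\sqrt{\ln(mn)/m}$ of its Gaussian measure.

*The features barely move.* Row $l$ of $\Phi_W(x)$ can differ from that of $\Phi_{W_0}(x)$ only if $|w_{0,l}^\top\tilde x|\le r$ or $\|w_l-w_{0,l}\|>r$. Hence for every $r>0$ and $\|V\|\le B$,
$$
\|\Phi_W(x)-\Phi_{W_0}(x)\|\le\Big(Cr+\xi+\frac{B^2}{\rho^2r^2m}\Big)^{1/2}.\tag{1}
$$

*The two unit balls are close.* The kernel $\kappa_m(x,x')=\langle\Phi_{W_0}(x),\Phi_{W_0}(x')\rangle$ is uniformly within $\xi$ of the Lipschitz kernel $\kappa$. For $r\le1$, take an $r$-net of $B_1$ with $N\le(3/r)^d$ points. A function in the unit ball of either kernel changes by at most $\sqrt{Cr+4\xi}$ between a point and its nearest net point.

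On the net, the two unit balls are the images of the Euclidean unit ball under the square roots of the Gram matrices. These square roots differ by at most $\sqrt{N\xi}$ in operator norm. So the Hausdorff distance between the unit balls, in the uniform norm, is at most
$$
2\sqrt{Cr+4\xi}+\sqrt{N\xi}.\tag{2}
$$
Take $r=c/(nB)^2$. If $C_d$ is large enough, both (1) and (2) are at most $1/(nB)$.

*The initial network is small.* With probability at least $1-n^{-2}/3$, we have $\|W_0\|^2\le2(d+1)m$. Condition on such a $W_0$. The contraction inequality for the signs $a_l$ gives $\mathbb E\|f(W_0;\cdot)\|_\infty\le C\rho$. The bounded differences inequality then gives $\|f(W_0;\cdot)\|_\infty\le C\rho\sqrt{\ln n}$ with probability at least $1-n^{-2}/3$.

Integrating (1) along the segment from $W_0$ to $W$ gives
$$
|f(W;x)-f(W_0;x)-\langle\Phi_{W_0}(x),V\rangle|\le1/n .
$$
By (2), passing between $\langle\Phi_{W_0},V\rangle$ and a function in $\mathcal H$, in either direction and without increasing the norm, costs at most $1/n$. By (1), replacing $\Phi_W$ with $\Phi_{W_0}$ in (ii) costs at most $2/n$. Both claims follow with $\omega=C\rho\sqrt{\ln n}+4/n$. ∎

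**Proof of Lemma 4.5.** Work on the event of Lemma A.1, with $n$ large enough that $h,\omega\le1$. Let $L_j$ be the adversarial training risk of $W_j$, and let $L=\widehat{\mathcal R}_A(\hat f)$. The update is $V_{j+1}=V_j-hG_j$, where
$$
G_j=\frac1n\sum_i\ell'(y_if(W_j;z_i))\,y_i\Phi_{W_j}(z_i).
$$
Since $|\ell'|\le\min\{1,\ell\}$, we have $\|G_j\|^2\le L_j$, and $\ell(z-s)\le e^s\ell(z)$ for $s\ge0$.

Let $\|g\|_{\mathcal H}\le B$ and take $U$ from Lemma A.1(ii). If $\|V_j\|\le B$, convexity of $\ell$ gives
$$
\langle G_j,U-V_j\rangle\le\frac1n\sum_i\ell(y_ig(z_i)-\omega)-L_j\le e^\omega\widehat{\mathcal R}_A(g)-L_j .
$$
Expanding the square,
$$
\|V_{j+1}-U\|^2+h(2-h)L_j\le\|V_j-U\|^2+2he^\omega\widehat{\mathcal R}_A(g).\tag{3}
$$

(a) Every admissible iterate has $\|V_j\|\le2\sqrt\Lambda$. This is immediate if $\Lambda=R^2$. If $\Lambda=ht$, induction using (3) with $g=0$ and $U=0$ gives $\|V_j\|^2\le(2e\ln2)hj\le4\Lambda$. Let $\hat V$ be the output iterate, and let $\hat g$ be the function that Lemma A.1(i) assigns to it. Then $\|\hat g\|_{\mathcal H}\le\|\hat V\|\le2\sqrt\Lambda$.

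(b) Let $T$ be the smaller of $t$ and the first $j$ with $\|V_j\|>R$. All iterates before $T$ are admissible, so summing (3) gives
$$
(2-h)L\le2e^\omega\widehat{\mathcal R}_A(g)+\frac{\|U\|^2-\|V_T-U\|^2}{hT}.
$$
If $\|V_T\|>R$, the last term is negative because $R\ge2\|U\|$. Otherwise $T=t$ and $hT\ge\Lambda$.

(c) If $\|g\|_{\mathcal H}>B$, the claim follows from (a). Otherwise, $2e^\omega\widehat{\mathcal R}_A(g)\le L\le(2-h)L_j$ for every admissible $j$. By (3), $\|V_j-U\|$ does not increase up to the output. Thus $\|\hat V\|\le2\|U\|\le2\|g\|_{\mathcal H}$. ∎

### A.4 Adversarial Training Results

**Proof of Theorem 4.1.** By (F3), $\mathcal H$ is dense in the continuous functions on $B_1$. So (F1) gives $\inf_{g\in\mathcal H}\mathcal R_A(g)=\mathcal R_A^*$. For fixed $g\in\mathcal H$, Hoeffding's inequality gives $\widehat{\mathcal R}_A(g)\to\mathcal R_A(g)$ almost surely. Lemma 4.5(b) and the Borel–Cantelli lemma now show that, whenever $\Lambda\to\infty$,
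$$
\limsup_n\widehat{\mathcal R}_A(\hat f)\le\mathcal R_A^*\quad\text{almost surely}.\tag{4}
$$

Apply Theorem 3.3 to $\hat g$, with $\delta=n^{-2}$ and radius $2\sqrt\Lambda=o(n^{1/p})$. Its last term tends to zero, since $p>1$. The risks of $\hat f$ and $\hat g$ differ by at most $\omega$, so almost surely
$$
\limsup_n\mathcal R_A(\hat f)\le(1+\epsilon)^3\mathcal R_A^*+2\epsilon .
$$
Let $\epsilon\to0$ along a sequence. The zero-one statement follows from (F2). ∎

**Proof of Lemma 4.6.** Let $r_i\le1$ be half the distance from $u_i$ to the nearest other $u_j$. Then $\Pr[r_i\le r]\le Cnr^k$. Since $k\ge2$,
$$
\mathbb E\,r_i^{-1}\le n^{1/k}+Cn\int_{n^{1/k}}^\infty s^{-k}\,ds\le Cn^{1/k}.
$$
By Markov's inequality and a union bound, with probability at least $3/4$,
$$
\sum_ir_i^{-1}\le Cn^{1+1/k},\qquad r_{\min}:=\min_ir_i\ge cn^{-2/k}.
$$

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in the open unit ball and equals $1$ on the ball of radius $1/2$. Let
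$$
F(z)=\sum_iy_i\,\psi\big((z-u_i)/r_i\big).
$$
The summands have disjoint supports, so $|F|\le1$. By scaling, the $i$th summand has squared $H^{(d+1)/2}$ norm at most $C/r_i$.

The integer-order parts of these squared norms add exactly. When $(d+1)/2$ is not an integer, the remaining part is a weighted double integral of squared differences of derivatives. At most two summands contribute at any pair of points, so this part is at most twice the sum of the individual parts. By (F3),
$$
\|F\|_{\mathcal H}^2\le C\sum_ir_i^{-1}\le Cn^{1+1/k}.
$$
For the trivial attack, take $g_\star=F$.

For a norm attack, every $v\in K$ has $\|v\|\le\tau$, and therefore
$$
\|\tau e-v\|^2\le2\tau\langle\tau e-v,e\rangle .
$$
If $K$ is a polytope, this implies $\langle\tau e-v,e\rangle\ge c\|\tau e-v\|$ at its finitely many vertices, and then on all of $K$ by convexity. Any $z\in\mathcal P(u+y\tau e)$ has $z-u=y(\tau e-v)$ for some $v\in K$. Since $u\perp e$,
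$$
y\langle z,e\rangle\ge c\|z-u\|^q,\tag{5}
$$
with $q=2$ in general and $q=1$ for polytopes. With $c$ as in (5), set
$$
g_\star(z)=F(z)+M\langle z,e\rangle,\qquad M=\frac{2}{c\,(r_{\min}/2)^q}.
$$

Let $z\in\mathcal P(x_i)$. If $\|z-u_i\|\le r_i/2$, then $y_iF(z)=1$ and $y_i\langle z,e\rangle\ge0$. Otherwise (5) gives $y_ig_\star(z)\ge-1+2=1$. So $g_\star$ has the required margin.

The linear term has squared norm at most $CM^2\le Cn^{4q/k}$. This is at most $Cn^{1+1/k}$, because $k+1=d\ge4q$. ∎

**Proof of Theorem 4.2.** Put $N=n^{1+1/k}$ and $L=\widehat{\mathcal R}_A(\hat f)$. We work on the events of Lemmas 4.5 and 4.6, together with finitely many further events whose probabilities tend to one. For large $n$, their intersection has probability at least $1/2$.

Pass to a subsequence on which $\Lambda\ge\lambda N$, where $\lambda>0$ in part (a) and $\lambda=C_1$ in part (b). For any fixed $0<s\le c\sqrt\lambda$, Lemma 4.5(b) with $g=sg_\star$ gives
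$$
L\le\ell(s)+Cs^2/\lambda+o(1).\tag{6}
$$
Since $\ell'(0)<0$, a small $s$ gives $L\le L_0$ for large $n$, where $L_0<\ln2$ is a constant.

Let $\beta=\ln(8/L)>1$. Then $\widehat{\mathcal R}_A(\beta g_\star)\le e^{-\beta}=L/8$. By Lemma 4.5(a) and (c), the function $\bar g=\hat g/\beta$ satisfies
$$
\|\bar g\|_{\mathcal H}^2\le CN,\qquad\|\hat f/\beta-\bar g\|_\infty\le\omega .
$$
So Lemma 4.7 applies to $\pm\bar g$, however large $\Lambda$ is.

Let $b\in(0,1)$. Since $u_i\in\mathcal P(x_i)$, an example with $y_i\hat f(u_i)<b\beta$ has adversarial loss at least $\ell(b\beta)\ge e^{-b\beta}\ln2$. By Markov's inequality,
$$
\frac1n\#\{i:y_i\hat f(u_i)<b\beta\}\le\frac{8^bL^{1-b}}{\ln2}.\tag{7}
$$

*(a)* Under $\mu_1$, the adversary can move $x$ to $u$. So every predictor satisfies
$$
\mathcal R_A(f)\ge\int\frac{\ell(f(u))+\ell(-f(u))}2\,d\nu=\ln2+\int\ln\cosh\frac{f(u)}2\,d\nu .\tag{8}
$$
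The zero predictor has risk $\ln2$, so $\mathcal R_A^*=\ln2$. The bound $L\le L_0$ now proves the claim about the training risk.

Choose $b>0$ so small that $8^bL_0^{1-b}/\ln2\le1-b$. By (7), at least $bn$ examples have $y_i\bar g(u_i)\ge b-\omega\ge b/2$. At least half of them share a label. Apply Lemma 4.7 to $\bar g$ or $-\bar g$, with $Q'=Q$ and parameter $b/2$. It gives a set of measure at least $a$ on which $|\bar g|\ge b/4$. On this set $|\hat f|\ge b/8$ for large $n$. By (8),
$$
\mathcal R_A(\hat f)\ge\mathcal R_A^*+a\ln\cosh(b/16).
$$

*(b)* Let $y^*(u)=\pm1$ on $Q_\pm$. Under $\mu_2$, moving $x$ to $u$ shows that
$$
\mathcal R_{AZ}(f)\ge\frac13+\frac13\,\nu\{\operatorname{sgn}f\ne y^*\}.\tag{9}
$$
The value $1/3$ is attained. For the trivial attack, use $y^*$. For a norm attack, use $y^*$ on $Q$ and $\operatorname{sgn}\langle z,e\rangle$ elsewhere. By (5), this classifier is robustly correct whenever $y=y^*(u)$. Hence $\mathcal R_{AZ}^*=1/3$.

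In (6), choose first $s$ and then $C_1$ large enough that $L\le10^{-4}$ for large $n$. With $b=1/2$, the right side of (7) is below $1/20$.

Each of the groups $\{u\in Q_+,y=-1\}$ and $\{u\in Q_-,y=1\}$ has probability $1/6$. So with probability tending to one, each contains at least $3n/20$ examples. At least $n/10$ examples in each group then satisfy $y_i\bar g(u_i)\ge1/2-\omega\ge1/10$.

Apply Lemma 4.7 with parameter $1/10$, to $-\bar g$ on $Q_+$ and to $\bar g$ on $Q_-$. Once $\omega<1/20$, it gives
$$
\nu\{u\in Q_+:\hat f(u)<0\}\ge a,\qquad\nu\{u\in Q_-:\hat f(u)>0\}\ge a .
$$
If $\theta\ge0$, then $\operatorname{sgn}(\hat f-\theta)$ disagrees with $y^*$ on the first set. If $\theta<0$, it disagrees on the second. By (9), $\mathcal R_{AZ}(\hat f-\theta)\ge\mathcal R_{AZ}^*+a/3$ for every $\theta$. ∎

**Proof of Corollary 4.3.** Sufficiency and the final sentence follow from Theorem 4.1, since $k\le d$ for every attack. The upper limits on $\Lambda$ are necessary by Theorem 4.2(a).

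It remains to show that $\Lambda\to\infty$ is necessary. If $\Lambda$ is bounded along a subsequence, then so is $\|\hat f\|_\infty$, with probability tending to one, by Lemma 4.5(a). On a distribution whose labels are all $+1$, the risk then stays bounded away from $\mathcal R_A^*=0$. ∎

**Proof of Proposition 4.4.** For continuous $f$,
$$
\{f^+\ge\theta\}=(Z+K)\cap B_1,\qquad\text{where }Z=\{z\in B_1:f(z)\ge\theta\}.
$$
Let $K$ contain the Euclidean ball of radius $\varrho$, and cover $B_1$ by finitely many closed balls $D$ of radius $\varrho/2$. If $D$ has center $o$, then $(Z\cap D)+K$ is empty or a union of convex bodies that contain $D$ and lie within distance $2$ of $o$. In the second case, as in the proof of Lemma 3.2, it lies between
$$
\{z:\gamma^\circ(z-o)<1-\delta\}\quad\text{and}\quad\{z:\gamma^\circ(z-o)\le1+\delta\}
$$
for some $\gamma^\circ$ in a finite net of $\Gamma$. These two sets differ by volume at most $C\delta$.

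Since $x$ has a density, the sets $\{f^+\ge\theta\}$ thus admit finitely many brackets of arbitrarily small probability. Their empirical probabilities, taken jointly with either label, converge uniformly almost surely. Integrating over $\theta$ shows that $\widehat{\mathcal R}_A-\mathcal R_A\to0$ uniformly over continuous predictors with values in $[-M,M]$, for each fixed $M$.

Let $\hat f_M$ be $\hat f$ clipped to $[-M,M]$. Clipping raises each loss by at most $\ell(M)$, so (4) gives
$$
\limsup_n\mathcal R_A(\hat f_M)\le\mathcal R_A^*+\ell(M)\quad\text{almost surely}.
$$
Every classifier obtained by thresholding $\hat f_M$ is also obtained by thresholding $\hat f$. Apply (F2) to $\hat f_M$ and let $M\to\infty$ along the integers. ∎
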